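# Limits of optimal subsampling for the Cox model with time-dependent covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cox regression on a massive dataset is often replaced by a weighted partial likelihood fit to $r$ of the $N$ subjects, drawn with probabilities that minimize an asymptotic variance. We show that a time-dependent covariate can remove essentially all the benefit of choosing these probabilities. For every $\varepsilon>0$ we construct models with one binary covariate of hazard ratio $R$ and the following property. When $\sqrt r\ll R\ll r$ and $r^2\ll N$, no probabilities with bounded weights reduce the variance of uniform sampling by more than a fraction $\varepsilon$. The published optimal probabilities predict a reduction by a factor of at least $1/\varepsilon$, but their actual error has order $R/r$. The threshold $R\asymp\sqrt r$ is sharp. We also give a fixed model with a lognormal exposure in which the population optimal probabilities, mixed with uniform ones, miss every polynomial rate while uniform sampling attains $r^{-1/2}$. Finally, for probabilities that are a nonrandom function of the record, changing two terms in each denominator of the score restores the predicted variance under regularity conditions that cover both examples.

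## 1 Introduction

Survival data from banks and health systems often contain covariates that change during follow-up. Some of them, such as an episode of arrears or an acute illness, raise the hazard sharply for a short time. Fitting the model of Cox (1972) with time-dependent covariates can take time quadratic in the sample size, so subsampling is particularly attractive for such data.

The usual approach follows Wang et al. (2018). One draws subjects with unequal probabilities, maximizes the inverse probability weighted partial likelihood (Binder, 1992), and chooses the probabilities to minimize the asymptotic variance. Qiao et al. (2023) developed this approach for time-dependent covariates, with probabilities that preserve the censoring rate. Zhang et al. (2024) showed, for bounded time-independent covariates, that the optimal probabilities are proportional to the norm of the score residual. Keret and Gorfine (2023) treated rare events, and Han et al. (2026) treated partially linear models. Su and Wang (2025) took a different route, combining a uniform subsample with full dataset moments.

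These optimal probabilities come from a first-order approximation. The weighted risk-set mean is a ratio, and ratios are biased (Cochran, 1977). Under equal weights, the bias is cancelled by the failing subject's contribution to its own risk set. Outcome-dependent weights disturb this cancellation. The issue is known in case-cohort studies, where Prentice (1986) and Borgan et al. (2000) constructed unbiased scores for particular designs. In a fixed model with bounded covariates the bias is $O(1/r)$, and subsampling theory neglects it.

This study shows that the bias limits what any choice of probabilities with bounded weights can achieve. In our main example, reducing the variance forces a bias, so uniform sampling is nearly optimal once $\sqrt r\ll R\ll r$. We know of no earlier lower bound of this kind. We also give sufficient conditions for the first-order theory whose exponents cannot be improved, and a corrected score that avoids the obstruction. The examples have either a growing hazard ratio or an unbounded covariate. They therefore mark where the theory for a fixed model with bounded covariates ends, without contradicting it.

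Section 2 gives the expansion, the lower bound and the correction. Section 3 analyzes a fixed model, and Section 4 concludes. Regularity conditions and proofs are in the Appendix.

## 2 Methods

### 2.1 Cox model and weighted partial likelihood

The hazard is $\lambda_0(t)\exp\{\beta_0^\top Z(t)\}$ on $[0,\tau]$, where $Z(t)\in\mathbb R^p$ and $p$ is fixed. Censoring is independent given the covariate path. A record $O=(X,\delta,Z)$ contains the follow-up time, the failure indicator and the path. Write $Y(t)=I(X\ge t)$. The full dataset consists of $N$ independent records, and $\hat\beta_N$ is its partial likelihood estimator.

Draw $r$ records with replacement using probabilities $\pi_i$. Relabel them $1,\dots,r$, with weights $w_i=1/(N\pi_i)$. With $\theta_j(t)=Y_j(t)e^{\beta^\top Z_j(t)}$, the weighted score is

$$
U^*(\beta)=\frac1r\sum_i w_i\delta_i\sum_{j\ne i}\frac{w_j\theta_j\,(Z_i-Z_j)}{w_i\theta_i+w_j\theta_j+\sum_{l\ne i,j}w_l\theta_l}\bigg|_{t=X_i}. \tag{1}
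$$

It is the gradient of a concave function, whose maximizer is the subsample estimator $\tilde\beta$.

We work in two settings. Each specifies a law $P$ with expectation $E$, a centre $\beta_*$, and a design $\varphi$ with $E\varphi=1$.

- **Setting F (given the full dataset).** $P$ is the empirical law of the labelled records, $\beta_*=\hat\beta_N$, and $\varphi(O_i)=N\pi_i$. The probabilities may depend on all the data.
- **Setting M (under the model).** $P$ is the population law, $\beta_*=\beta_0$, and $\pi_i\propto\varphi(O_i)$ for a nonrandom function $\varphi$.

All these objects may vary with $r$. In either setting define

$$
s(t)=E\{Y(t)e^{\beta_*^\top Z(t)}\},\qquad \rho(t)=\frac{Y(t)e^{\beta_*^\top Z(t)}}{s(t)},\qquad \xi(t)=Y(t)\big[Z(t)-E\{\rho(t)Z(t)\}\big].
$$

Thus $\rho$ is the relative risk and $\xi$ is the centred covariate. Let $F(dt)=P(X\in dt,\delta=1)$ and $\int f\,dM=\delta f(X)-\int f\rho\,dF$. The score residual is

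$$
\psi=\int\xi\,dM=a-q,\qquad a=\delta\xi(X),\quad q=\int\xi\rho\,dF .
$$

Put $H=\int E(\rho\,\xi^{\otimes2})\,dF$ and $V=E(\psi^{\otimes2}/\varphi)$. We call $\Sigma=H^{-1}VH^{-1}$ the *nominal variance*. With $\sigma=(|a|^2+|q|^2)^{1/2}$, the designs of Qiao et al. (2023) and Zhang et al. (2024) are, respectively,

$$
\varphi^{\rm I}=\frac{\sigma}{E(\sigma\mid\delta)},\qquad \varphi^{\rm II}=\frac{|\psi|}{E|\psi|}. \tag{2}
$$

Our $V$ agrees with that of Zhang et al. The formula in Theorem 2 of Qiao et al. omits the cross products of $a$ and $q$. The failures described below affect both designs.

### 2.2 Bias of subsampling-based estimation

Let $E^1_t$ denote expectation given a failure at time $t$, and let $E^0_tf=E\{\rho(t)f\}$. With $m=\min(1,\rho/r)$, define

$$
b_r=-E\int\frac{\rho\,\xi}{\rho+r\varphi}\,dM,\qquad
\mu_r=\int(E_t^0+E_t^1)(|\xi|m)\,dF,\qquad
\kappa_r=\frac1r+\sup_t\,(E_t^0+E_t^1)m .
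$$

The regularity conditions in the Appendix require bounded weights, nondegenerate risk sets and information, bounded moments, and $\kappa_r\to0$. In Setting M they also require $r^2E\varphi^2=o(N)$. Normal limits are understood along subsequences on which $H$ and $V$ converge.

**Theorem 1.** *Assume the regularity conditions, in either setting. Suppose that $\xi$ is uniformly bounded or that $\mu_r=O(r^{-c})$ for some $c>0$. Then*

$$
\tilde\beta-\hat\beta_N=\{H^{-1}+o_P(1)\}\,\{r^{-1/2}\Gamma_r+\bar b_r\},
$$

*where $\Gamma_r$ is asymptotically $N(0,V)$ and $\bar b_r=b_r+O(\kappa_r^{1/2}\mu_r)$ is nonrandom. Moreover, $b_r=O(\mu_r)$.*

**Corollary 1.** *Under the regularity conditions, $\sqrt r(\tilde\beta-\hat\beta_N)$ is asymptotically $N(0,\Sigma)$ in each of the following cases:*

*(a) in either setting, $\sup\rho=o(\sqrt r)$;*

*(b) in Setting M, $E\{\delta\rho(X)^\alpha\}$ is bounded for some $\alpha>1/2$;*

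*(c) in Setting M, the covariates are time-independent and $s(0)/s(\tau)$ grows at most polynomially in $r$.*

Part (c) shows that time-independent covariates tolerate hazard ratios far above $\sqrt r$. For time-dependent covariates, we will see that the exponent $1/2$ in (a) and (b) is the best possible.

### 2.3 A lower bound for subsampling strategies

Fix a small $h>0$, and divide $(0,1]$ into windows $I_l=((l-1)/n,\,l/n]$, $1\le l\le n$. Each subject has at most one episode of exposure:

$$
\begin{gathered}
P(J=0)=h,\qquad P(J=l)=(1-h)/n,\qquad Z(t)=I(t\in I_J),\\
\lambda_0(t)=h^2,\qquad e^{\beta_0}=R=hn .
\end{gathered}\tag{3}
$$

Here $I_0$ is empty, and censoring occurs only at $\tau=1$. Let $H_0$ be the population information. For given probabilities, put $\nu=H_0\Sigma$, with $\Sigma$ computed in Setting F. This is the nominal variance as a fraction of the variance of uniform sampling.

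**Theorem 2.** *Let $0<\varepsilon<1/3$, and let $h$ be sufficiently small, depending only on $\varepsilon$. In model (3), suppose that*

$$
R/\sqrt r\to\infty,\qquad R/r\to0,\qquad r^2/N\to0 .
$$

*Then uniform sampling gives $\sqrt{rH_0}(\tilde\beta-\hat\beta_N)\to N(0,1)$ in distribution.*

*Let $\pi$ be any probabilities with $\max_i(N\pi_i)^{-1}=O_P(1)$. They may depend on the full dataset, the true model and a pilot sample.*

*(a) For every $x>0$, with $\mathcal N$ standard normal,*

$$
\limsup\ \Pr\{\sqrt{rH_0}\,|\tilde\beta-\hat\beta_N|\le x\}\le\Pr\{\sqrt{1-\varepsilon}\,|\mathcal N|\le x\}.
$$

*(b) With probability tending to one, $\nu\le1-\varepsilon$ implies*

$$
\tilde\beta-\hat\beta_N\ \ge\ \Big(1-\nu-\frac\varepsilon2\Big)\frac Rr .
$$

*(c) Compute either design in (2) from the full dataset, at $\beta_0$ or at any estimate whose error is $o_P(1)$. Then the condition on $\pi$ holds and $\tilde\beta-\hat\beta_N=O_P(R/r)$. With probability tending to one, $\nu\le\varepsilon$ and yet $\tilde\beta-\hat\beta_N\ge R/(2r)$.*

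The condition on $\pi$ is the usual one: it is Assumption 4 of Zhang et al. (2024) and is part of condition (C4) of Han et al. (2026). If instead $R\to\infty$ with $R=o(\sqrt r)$, Corollary 1(a) shows that both designs deliver their nominal gains in the same model. The transition therefore occurs at $R\asymp\sqrt r$.

Table 1 shows the mechanism. Almost all the variance of uniform sampling comes from failures during an episode, so a design can reduce it only by giving those subjects small weights. The bias is proportional to the difference between the average weights of subjects who survive an episode and subjects who fail during one. The survivors make up almost the whole dataset, so their average weight cannot be much below one.

**Table 1.** Model (3). Entries hold up to factors $1+O(h)$ and are derived in Appendix A.4.

| Class | Fraction | $\lvert\psi\rvert$ and $\sigma$ | $\varphi^{\rm I}$ | $\varphi^{\rm II}$ |
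|---|---|---|---|---|
| $D_1$: fails during an episode | $h^3$ | $1$ | $1/(2h)$ | $1/(2h^3)$ |
| $D_2$: fails at another time | $h^2$ | $h$ | $1/2$ | $1/(2h^2)$ |
| $D_3$: censored, $J\ge1$ | $1$ | $h^4$ | $1/2$ | $h/2$ |
| $D_4$: censored, $J=0$ | $h$ | $h^3$ | $1/(2h)$ | $1/2$ |
| Relative nominal variance $\nu$ | | | $4h$ | $4h^3$ |

### 2.4 A corrected score

The lower bound can be escaped by changing the estimator. In each denominator of (1), remove the weights of the two subjects being compared:

$$
U^\circ(\beta)=\frac1r\sum_i w_i\delta_i\sum_{j\ne i}\frac{w_j\theta_j\,(Z_i-Z_j)}{\theta_i+\theta_j+\sum_{l\ne i,j}w_l\theta_l}\bigg|_{t=X_i}. \tag{4}
$$

This equals the ordinary Cox score under uniform sampling. Like (1), it takes $O(r^2)$ operations to evaluate. For independent draws from the tilted population law $\varphi P$, it has mean exactly zero at $\beta_0$. The reason is a pairwise antisymmetry of the kind behind the estimator of Mantel and Haenszel (1959).

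Let $\tilde\beta_0$ be the estimate from a uniform pilot sample of size $r$, and take one Newton step:

$$
\check\beta=\tilde\beta_0-\{\partial U^\circ(\tilde\beta_0)\}^{-1}U^\circ(\tilde\beta_0).
$$

**Theorem 3.** *In Setting M, under the regularity conditions, $\sqrt r(\tilde\beta_0-\hat\beta_N)$ is asymptotically $N(0,H^{-1})$ and $\sqrt r(\check\beta-\hat\beta_N)$ is asymptotically $N(0,\Sigma)$.*

No rate for $\mu_r$ is needed. In the regime of Theorem 2, the population versions of the two designs therefore attain the relative variances in Table 1 when used with $\check\beta$.

## 3 Analysis of a fixed model

The loss of the rate $r^{-1/2}$ does not require the model to change with $r$. Let an exposure of dose $W$ begin at an independent standard exponential time $T_0$:

$$
Z(t)=W\,I(t>T_0),\qquad\lambda_0(t)=1,\qquad\beta_0>0, \tag{5}
$$

with censoring only at $\tau=1$. We mix the optimal design with the uniform one, as Zhang et al. (2024) recommend.

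**Theorem 4.** *Consider model (5) in Setting M with $r^2=o(N)$. Let $\varphi=\eta+(1-\eta)\varphi^{\rm I}$ or $\varphi=\eta+(1-\eta)\varphi^{\rm II}$, for any fixed $\eta\in(0,1)$.*

*(a) Let $W$ be standard exponential. If $\beta_0<2$, then $\sqrt r(\tilde\beta-\hat\beta_N)\to N(0,\Sigma)$ in distribution. If $\beta_0\ge2$, there is a constant $c_*>0$ such that*

$$
\tilde\beta-\hat\beta_N=-\{c_*+o_P(1)\}\,r^{-1/\beta_0}(\log r)^{1-1/\beta_0}.
$$

*(b) Let $W$ be standard lognormal. For every $\beta_0>0$ and every $c>0$,*

$$
\Pr(|\tilde\beta-\hat\beta_N|>r^{-c})\to1 .
$$

*In all these cases Theorem 3 applies, so uniform sampling and the corrected estimator have rate $r^{-1/2}$.*

For an exponential dose with $\beta_0=2$, the moment in Corollary 1(b) is finite for every $\alpha<1/2$. That exponent therefore cannot be lowered. Theorem 4 also shows that mixing in any fixed proportion $\eta<1$ of uniform sampling does not prevent the problem.

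## 4 Conclusions

With time-dependent covariates, the weighted partial likelihood imposes a limit on optimal subsampling. Under our regularity conditions, the nominal variance is attained when relative risks are $o(\sqrt r)$. For relative risks between $\sqrt r$ and $r$, it can happen that no design with bounded weights is appreciably better than uniform sampling. The corrected score removes this limit in Setting M at the same order of computational cost.

Several questions remain. Our lower bound does not cover unbounded weights, dependent draws, or $R$ of order $r$ and above. Theorems 3 and 4 use nonrandom design functions, and we have not analyzed them with probabilities estimated from the full dataset. The corresponding limits for the Breslow estimator and the finite-sample performance of (4) also remain to be studied.

## Appendix

### A.1 Regularity conditions

Let $B=1+\sup_t|\xi(t)|$ and $K=\int\rho\,dF$. Extrema over $t$ of expectations are essential extrema with respect to $F$. All bounds are uniform in $r$.

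**(C1)** For constants $\eta,c_0>0$, we have $\varphi\ge\eta$ and $\inf_tE\min\{\rho(t),1\}\ge2c_0$. The eigenvalues of $H$ are bounded away from zero.

**(C2)** For each $k$, the quantities $E\{(1+\varphi)B^k\}$, $EK^k$ and $\sup_t(E_t^0+E_t^1)|\xi|^k$ are bounded.

**(C3)** $\kappa_r\to0$.

**(C4)** In Setting M, $r^2E\varphi^2=o(N)$.

In both settings, $E_t^0\xi=0$ and $Ea=Eq=0$. In Setting M, $M$ is the usual counting process martingale. Hence $E\psi^{\otimes2}=H$, and $Z(t)$ has the same law under $E_t^1$ as under $E_t^0$.

### A.2 Expansion of the two scores

In this subsection the $r$ records are independent with law $Q=\varphi P$, and $w=1/\varphi$. We write $\mathbb E$ for expectation over them, so that $\mathbb E(wf)=Ef$. Let $B^*=\max_iB_i$. By (C2), $B^*=o_P(r^c)$ for every $c>0$.

**Lemma 1.** *Assume (C1)–(C3), and let $U$ be $U^*$ or $U^\circ$.*

*(i) $U(\beta_*)=\mathbb EU(\beta_*)+r^{-1}\sum_iw_i\psi_i+o_P(r^{-1/2})$.*

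*(ii) If $\Delta_r(B^*)^3=o_P(1)$, then $\sup_{|\beta-\beta_*|\le\Delta_r}|\partial U(\beta)+H|=o_P(1)$.*

*(iii) $\mathbb EU^*(\beta_*)=b_r+O(\kappa_r^{1/2}\mu_r)+o(1/r)$. In Setting M, $\mathbb EU^\circ(\beta_0)=0$.*

**Proof.** Put $u_j=w_j\rho_j/r$ and $v_j=\min(1,u_j)\le Cm_j$. Let $g_j=u_j$ for $U^*$, and $g_j=\rho_j/r$ for $U^\circ$. With processes evaluated at $X_i$,

$$
U(\beta_*)=\frac1r\sum_iw_i\delta_i\sum_{j\ne i}p_{ij}(\xi_i-\xi_j),\qquad p_{ij}=\frac{u_j}{g_i+g_j+A_{ij}},\qquad A_{ij}=\sum_{l\ne i,j}u_l .
$$

*Step 1: denominators.* Apply Hoeffding's inequality to the bounded variables $w_l\min(\rho_l,1)$. Outside an event of probability at most $r^2e^{-cr}$, we have $A_{ij}\ge c_0$ for every failure $i$ and every $j$.

Replace $A_{ij}$ by $\max(A_{ij},c_0)$. Both versions of $U$ are bounded by $CrB^*$, so the mean changes by $o(1/r)$. With $e_i=\min(1,|\sum_{l\ne i}u_l-1|)$, we now have

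$$
p_{ij}\le Cv_j,\qquad|p_{ij}-v_j|\le Cv_j(m_i+m_j+e_i). \tag{6}
$$

The first bound uses $u_j\le Cg_j$. It implies the second unless $m_i+m_j+e_i$ is small. In that case $v_j=u_j$, and the denominator is $1+O(m_i+m_j+e_i)$.

*Step 2: risk-set averages.* Consider a sample of $r$ or $r-1$ records, always normalized by $r$. Write $\ell=1+|\xi|$, $\langle f\rangle=\sum_{j\ne i}v_jf_j$ and $H_t=E_t^0\xi^{\otimes2}$. At $t=X_i$, set

$$
\zeta_i=\ell_i^2(1+\langle\ell^2\rangle)\big\{m_i+e_i+|\langle1\rangle-1|+|\langle\xi\rangle|+|\langle\xi^{\otimes2}\rangle-H_t|+\langle m\ell^2\rangle\big\}.
$$

We claim that

$$
\mathbb E(w_i\delta_i\zeta_i^k)\to0\quad\text{for every }k\ge1. \tag{7}
$$

This expectation is an integral over $F(dt)$, in which record $i$ has law $E_t^1$ and the others have law $Q$. Fix $t$ and let $|f|\le\ell^2$. Since $r\mathbb E|vf|^k\le E_t^0\ell^{2k}$, expanding powers shows that all moments of $\langle f\rangle$ are bounded. Also,

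$$
\operatorname{Var}\langle f\rangle\le CE_t^0(m|f|^2),\qquad|\mathbb E\langle f\rangle-E_t^0f|\le C/r+CE_t^0(m|f|).
$$

Both bounds are $O(\kappa_r^{1/2})$, and they are $O(\kappa_r)$ when $f=1$. The probability that some $u_l$, $l\ne i$, exceeds one is at most $E_t^0I(u>1)\le C\kappa_r$. Hence, uniformly in $t$,

$$
\mathbb Ee_i\le C\kappa_r^{1/2}. \tag{8}
$$

Together with $E_t^1m\le\kappa_r$, these bounds show that the expression in braces tends to zero in $L^1$, uniformly in $t$. All factors of $\zeta_i$ have bounded moments of every order, so Hölder's inequality gives (7).

*Step 3: proof of (i).* We use the Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1). For a square-integrable function $\mathcal T$ of independent variables, it states that $\operatorname{Var}\mathcal T\le\sum_i\mathbb E(\mathcal T-\mathcal T_i)^2$ whenever $\mathcal T_i$ does not depend on the $i$th variable.

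Label the records $0,\dots,r-1$. Let $\mathcal T=rU(\beta_*)-\sum_iw_i\psi_i$, and let $\mathcal T_0$ be the same expression with record $0$ deleted. By symmetry, it suffices to prove that $\mathbb E|\mathcal T-\mathcal T_0|^2\to0$.

Write $p'_{ij}$ for coefficients that include record $0$. For $i\ge1$, compute $p_{ij}$, $e_i$, $\zeta_i$ and $\langle\cdot\rangle$ without it. As in (6),

$$
\begin{aligned}
|p'_{i0}-v_0|&\le Cv_0(m_0+m_i+e_i),\\
|p'_{ij}-p_{ij}+v_0v_j|&\le Cv_0v_j(m_0+m_i+m_j+e_i).
\end{aligned}\tag{9}
$$

For the second bound, note that $0\le p_{ij}-p'_{ij}\le Cv_0v_j$ always holds. When the sum in parentheses is small, $p_{ij}-p'_{ij}$ equals $u_0u_j$ divided by the product of the two denominators. Each denominator differs from one by at most a constant times that sum.

Now

$$
\begin{aligned}
\mathcal T-\mathcal T_0={}&w_0\delta_0\Big\{\sum_{j\ge1}p'_{0j}(\xi_0-\xi_j)-\xi_0\Big\}+w_0q_0\\
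&+\sum_{i\ge1}w_i\delta_i\Big\{p'_{i0}(\xi_i-\xi_0)+\sum_{j\ne0,i}(p'_{ij}-p_{ij})(\xi_i-\xi_j)\Big\}.
\end{aligned}
$$

By (6), the first expression in braces is $O(\zeta_0)$, so its term vanishes in $L^2$ by (7). By (9), the second equals

$$
-v_0\xi_0+O(B_0v_0\chi_i),\qquad \chi_i=\zeta_i+m_0\ell_i(1+\langle\ell\rangle).
$$

Put $\omega_i=w_i\delta_iv_0(X_i)$. Hölder's inequality gives

$$
\mathbb E\Big(B_0\sum\omega_i\chi_i\Big)^2\le\Big\{\mathbb EB_0^4\Big(\sum\omega_i\Big)^3\Big\}^{1/2}\Big\{\mathbb E\sum\omega_i\chi_i^4\Big\}^{1/2}.
$$

Given record $0$, the $\omega_i$ are independent and bounded, with total mean at most $w_0K_0$. Their sum has conditional third moment at most $Cw_0(1+K_0)^3$, so the first factor is bounded by (C2). For the second factor, integrate over record $0$ first, using $\mathbb Ev_0(t)\le1/r$ and $\mathbb Ev_0(t)m_0(t)^4\le\kappa_r/r$. By Step 2, this factor tends to zero.

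It remains to bound $w_0q_0-\sum\omega_i\xi_0(X_i)$. Let $K'=\int\rho m\,dF$. Given record $0$, its mean is

$$
\int\{ru_0-(r-1)v_0\}\xi_0\,dF=O\{w_0B_0(K'_0+K_0/r)\},
$$

and its variance is at most $Cw_0B_0^2K_0'$. Since $K'\le K$ and $EK'\le\kappa_r$, its second moment tends to zero by (C2) and the Cauchy–Schwarz inequality. This proves (i).

*Step 4: proof of (ii).* Work on the event where Step 1 changes nothing. Let $\bar\xi_{ij}$ be the average of the $\xi_l$, weighted by the terms in the denominator of $p_{ij}$. Then

$$
-\partial U(\beta_*)=\frac1r\sum_iw_i\delta_i\sum_{j\ne i}p_{ij}(\xi_j-\xi_i)(\xi_j-\bar\xi_{ij})^\top .
$$

Separating the terms with $u_l>1$, for which $1\le Cv_lm_l$, gives

$$
|\bar\xi_{ij}|\le C\big(m_i\ell_i+m_j\ell_j+|\langle\xi\rangle|+\langle m\ell\rangle\big).
$$

By (6), the inner sum is therefore $H_{X_i}+O(\zeta_i)$. Equation (7) and Chebyshev's inequality give $-\partial U(\beta_*)=H+o_P(1)$.

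Moving $\beta$ by at most $\Delta_r$ multiplies each $p_{ij}$ by $1+O(\Delta_rB^*)$, and changes $\bar\xi_{ij}$ by $O\{\Delta_r(B^*)^2\}$. Since $r^{-1}\sum_iw_i\delta_i\sum_jp_{ij}=O_P(1)$, the derivative changes by $o_P(1)$.

*Step 5: proof of (iii).* Since $Ea=0$,

$$
\mathbb EU^*(\beta_*)=-\int\mathbb E\Big\{\frac{u_1\xi_1}{u_1+A_1}+\frac{r-1}r\,\frac{\xi_2}{u_1+u_2+A_2}\Big\}\,dF+o(1/r).
$$

Here record 1 has law $E_t^1$ and record 2 has law $E_t^0$. The variables $A_1$ and $A_2$ are sums of $r-1$ and $r-2$ copies of $u$ under $Q$, truncated below at $c_0$. The records and sums in each fraction are independent.

Because $E_t^0\xi=0$, we may subtract $\xi_2/(u_1+A_2)$ from the last fraction. It then becomes

$$
-\frac{u_2\xi_2}{(u_1+A_2)(u_1+u_2+A_2)} .
$$

For $x,y\ge0$ and $A\ge c_0$,

$$
\Big|\frac{1+x}{x+A}-1\Big|\le C\min(1,|A-1|),\qquad
\Big|\frac{1+y}{(x+A)(x+y+A)}-1\Big|\le C\min(1,x+|A-1|).
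$$

Independence and (8) now give

$$
\mathbb EU^*(\beta_*)=-\int(E_t^1-E_t^0)\frac{u\,\xi}{1+u}\,dF+O(\kappa_r^{1/2}\mu_r)+o(1/r).
$$

The leading term is $b_r$. It is $O(\mu_r)$ because $u/(1+u)\le Cm$.

For the corrected score, the same change of measure gives, without truncation,

$$
\mathbb EU^\circ(\beta_0)=\frac{r-1}r\int\mathbb E\,\frac{\xi_1-\xi_2}{(\rho_1+\rho_2)/r+A_{12}}\,dF .
$$

The integral converges absolutely, since the terms of (4) are bounded by $CB^*$. In Setting M, the pairs $(\rho_1,\xi_1)$ and $(\rho_2,\xi_2)$ are independent, identically distributed and independent of $A_{12}$. The integrand is antisymmetric in them, so its mean is zero. ∎

### A.3 Proofs of Theorem 1, Corollary 1 and Theorem 3

*Reduction to Lemma 1.* In Setting F, the draws have law $Q^r$ exactly. In Setting M, let $\bar\varphi=N^{-1}\sum_{i\le N}\varphi(O_i)$. On the event that the drawn indices are distinct, the drawn records have the following density with respect to $Q^r$:

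$$
\frac{N!}{(N-r)!\,N^r}\,E(\bar\varphi^{-r}\mid O_1,\dots,O_r)\ \ge\ 1-\frac{r^2}N-\frac rN\sum_{i\le r}\varphi(O_i).
$$

The bound follows from Jensen's inequality. The total variation distance from $Q^r$ is thus at most $r^2(1+E\varphi^2)/N\to0$.

The actual weights are $\bar\varphi/\varphi$, and $\bar\varphi=1+o_P(1/r)$. As in Step 4, this factor changes the scores and their derivatives by $o_P\{(B^*)^2/r\}$. The expansions of Lemma 1 therefore hold for the actual subsample.

*Solving the score equation.* Suppose that $\Delta_r(B^*)^3=o_P(1)$ and $U^*(\beta_*)=o_P(\Delta_r)$. By concavity and Lemma 1(ii), with probability tending to one the maximizer is unique and lies within $\Delta_r$ of $\beta_*$. Then

$$
\tilde\beta-\beta_*=\{H^{-1}+o_P(1)\}U^*(\beta_*). \tag{10}
$$

Also, $r^{-1/2}\sum w_i\psi_i$ is asymptotically $N(0,V)$ by Lyapunov's theorem, because $|\psi|\le B(1+K)$.

When $\varphi\equiv1$ in Setting M, we have $U^*=U^\circ$, which has mean zero under $Q^r$. Applying Lemma 1 and (10) with $N$ in place of $r$ gives $\hat\beta_N-\beta_0=O_P(N^{-1/2})$. This difference is negligible in what follows.

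**Proof of Theorem 1.** Take $\Delta_r=(\mu_r+r^{-1/2})^{1/2}$, and note that $\mu_r\le C\kappa_r^{1/2}\to0$. Either hypothesis gives $\Delta_r(B^*)^3=o_P(1)$. Substitute Lemma 1(i) and (iii) into (10), and absorb the $o_P(r^{-1/2})$ terms into $r^{-1/2}\Gamma_r$. ∎

**Proof of Corollary 1.** It suffices to show that $\mu_r=o(r^{-1/2})$. In case (a), $\mu_r\le C\sup\rho/r$.

In Setting M, $\mu_r=2E\{\delta|\xi(X)|m(X)\}$. In case (b), Hölder's inequality gives $\mu_r=O(r^{-\alpha'})$ for $1/2<\alpha'<\min(\alpha,1)$.

In case (c), $s$ is nonincreasing. The measure $E\{\delta e^{\beta_0^\top Z};X\in dt\}$ has no atoms and is dominated by $-ds$. Hence $E\{\delta\rho(X)\}\le\log\{s(0)/s(\tau)\}=O(\log r)$. Hölder's inequality gives $\mu_r=O\{(\log r/r)^{3/4}\}$. ∎

**Proof of Theorem 3.** The claim for $\tilde\beta_0$ follows from (10) with $\varphi\equiv1$ and $\Delta_r=r^{-1/4}$. Since $\tilde\beta_0-\beta_0=O_P(r^{-1/2})$, Lemma 1 gives

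$$
\check\beta-\beta_0=H^{-1}U^\circ(\beta_0)+o_P(r^{-1/2})=H^{-1}r^{-1}\sum w_i\psi_i+o_P(r^{-1/2}).\qquad∎
$$

### A.4 Proof of Theorem 2

The constant $C$ and the constants in $O(h^k)$ are absolute. Write $\doteq$ for equality up to a factor $1+O(h^2)$. Take $r$ large enough that $1/n\le h^2$.

*Step 1: the full dataset.* Let $\mathcal E$ be the event that each of the following counts is within a factor $1\pm h^2$ of its expectation:

- the size of each group $\{J=l\}$, and its number of survivors;
- the number of failures in each window;
- the total number of failures during episodes.

There are $O(n)$ counts, each binomial with mean at least $c(h)N/n$. Since $n=o(r)$ and $r^2=o(N)$, Chernoff's bound gives $\Pr(\mathcal E)\to1$.

Every subject survives with probability $1-O(h^2)$. On $\mathcal E$, the number at risk in group $l$ is therefore $\doteq N\Pr(J=l)$ at all times. Put $d=h(1-h)$. Then $F(I_l)\doteq h^2(1+d)/n$, and the fraction failing during an episode is $\doteq h^2d$.

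At $\beta=\beta_0+x$ with $|x|\le1$, the unexposed and exposed parts of $s(t)$ are $\doteq1$ and $\doteq de^x$. The full dataset score is thus

$$
h^2d\,\Big\{1-\frac{(1+d)e^x}{1+de^x}+O(h^2)\Big\}.
$$

It follows that $|\hat\beta_N-\beta_0|\le C_1h^2$ for an absolute constant $C_1$.

At any centre within $C_1h^2$ of $\beta_0$, a subject at risk has

$$
(\rho,\xi)\doteq\frac{(R,\,1)}{1+d}\ \text{ during its episode},\qquad(\rho,\xi)\doteq\frac{(1,\,-d)}{1+d}\ \text{ otherwise}. \tag{11}
$$

The integral $\int\rho\,dF$ is $\doteq h^3$ over a completed episode, and $\doteq h^2$ over the unexposed time of a survivor. Hence $q=O(h^3)$ for every subject, and

$$
q=\frac{h^3-h^2d}{1+d}+O(h^5)=h^4\{1+O(h)\}\ \text{ on }D_3,\qquad q=-h^3\{1+O(h)\}\ \text{ on }D_4 .
$$

Together with (11), this gives the fractions and residual sizes in Table 1. Up to factors $1+O(h)$,

$$
H=h^3,\qquad E(\sigma\mid\delta=1)=2h,\qquad E(\sigma\mid\delta=0)=2h^4,\qquad E|\psi|=2h^3 .
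$$

These give the two designs in the table, with $V=4h^4$ and $V=4h^6$ to the same accuracy.

The same calculations apply to the population, where each count is replaced by its expectation. In particular $H_0=h^3\{1+O(h)\}$, which completes the table.

In both settings, $B\le2$, $K\le1$, $\rho\le2R$ and $E\min(\rho,1)\ge1/2$. Thus (C1)–(C3) hold whenever $\varphi\ge\eta$, with $\kappa_r+\mu_r=O(R/r)$. Theorem 3 gives the assertion about uniform sampling.

*Step 2: variance reduction forces bias.* Fix $\eta>0$. Consider any deterministic sequence of datasets in $\mathcal E$ and designs with $\varphi\ge\eta$, and write $w=1/\varphi$.

Unexposed time contributes $O\{1/(r\eta)\}$ to $b_r$. During an episode, (11) and $R=o(r)$ give, for large $r$,

$$
\frac{\rho\,\xi}{\rho+r\varphi}=\frac Rr\,w\,\{1+O(h)\}.
$$

The compensator of $M$ during episodes contributes nonnegatively to $b_r$. Keeping only the part from $D_3$ yields

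$$
\frac rR\,b_r\ge(1-Ch)h^3E(w;D_3)-(1+Ch)E(w;D_1)-o(1).
$$

By the Cauchy–Schwarz inequality and $E\varphi=1$,

$$
E(w;D_3)\ge\frac{P(D_3)^2}{E(\varphi;D_3)}\ge1-Ch .
$$

Since $\psi=1+O(h)$ on $D_1$, we also have $E(w;D_1)\le(1+Ch)V$, and $V=h^3\nu\{1+O(h)\}$. For $\nu\le1$ and large $r$, it follows that

$$
\frac{b_r}H\ge(1-\nu-Ch)\frac Rr . \tag{12}
$$

The constant in (12) does not depend on $\eta$. Choose $h$ so that $Ch<\varepsilon/4$. Because $R/\sqrt r\to\infty$, Theorem 1 gives $\tilde\beta-\hat\beta_N=b_r/H+o_P(R/r)$. This proves (b) along the sequence.

*Step 3: all designs.* Pass to a subsequence on which $H$, $H_0$ and $\nu$ converge, and $\sqrt r\,\bar b_r$ converges in $[-\infty,\infty]$.

If the last limit is infinite, the probability in (a) tends to zero. If it is finite, (12) forces $\lim\nu\ge1-\varepsilon$. Then $\sqrt{rH_0}(\tilde\beta-\hat\beta_N)$ has a normal limit with variance at least $1-\varepsilon$. Shifting a centred normal law or increasing its variance cannot increase the mass of $[-x,x]$. This proves (a) along the sequence.

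The sequence was arbitrary, so both conclusions hold uniformly over datasets in $\mathcal E$ and designs with $\varphi\ge\eta$. Average over the data and the design, and then let $\eta\downarrow0$, using $\max_i(N\pi_i)^{-1}=O_P(1)$. This proves (a) and (b).

For (c), the estimate lies within $C_1h^2$ of $\beta_0$ with probability tending to one, so Table 1 applies. For small $h$, both designs have $\varphi\ge h/3$ and $\nu\le\varepsilon$. Part (b) gives the lower bound, and $\mu_r=O(R/r)$ gives the upper bound. ∎

### A.5 Proof of Theorem 4

*Step 1: the conditions.* Write $\theta=e^{\beta_0W}$. For $g\ge0$,

$$
E\{Y(t)e^{\beta_0Z(t)}g(Z(t))\}=e^{-2t}g(0)+E\Big\{g(W)\int_0^te^{-2y}\,\theta e^{-\theta(t-y)}\,dy\Big\}.
$$

The inner integral is continuous in $t$ and lies in $[0,1]$. Hence $s$ is continuous, $e^{-2}\le s\le2$, and $E_t^0g(Z)\le e^2\{g(0)+Eg(W)\}$.

It follows that $B\le C+W$ and $\varphi\le CB(1+K)$. The accumulated hazard $K$ is dominated by a standard exponential variable. Also, $H>0$ and $E\min(\rho,1)\ge e^{-2}/2$. Thus (C1)–(C4) hold, with

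$$
\kappa_r+\mu_r\le C/r+CE\{(1+W)\min(1,\theta/r)\}. \tag{13}
$$

For an exponential dose, the right side is $r^{-\min(1,1/\beta_0)+o(1)}$. Theorem 1 then settles the case $\beta_0<2$.

For the remaining cases, let $f$ be the density of $W$. Let $x_r\sim\beta_0^{-1}\log r$ solve $e^{\beta_0x}=rx$, and put $\tau_r=x_rf(x_r)$. For the exponential and lognormal doses, respectively,

$$
\tau_r=r^{-1/\beta_0}x_r^{1-1/\beta_0},\qquad \tau_r=\exp[-\{1/2+o(1)\}(\log\log r)^2].
$$

In both cases $\sqrt r\,\tau_r\to\infty$, and (13) is at most $\tau_r^{1+o(1)}$. For the lognormal dose, this follows by splitting at $W=(2\beta_0)^{-1}\log r$. Consequently $\kappa_r^{1/2}\mu_r=o(\tau_r)$. We show that $b_r/\tau_r$ has a finite negative limit.

*Step 2: domination.* Time before onset, and doses below a large fixed $x_0$, contribute $O(1/r)$ to $b_r$. Therefore

$$
b_r=-\int_0^1e^{-2t}\int_{x_0}^\infty L(t,x)f(x)\,dx\,dt+O(1/r).
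$$

Here $L(t,x)$ is the mean of $\int_{(t,1]}\xi\rho/(\rho+r\varphi)\,dM$, given dose $x$ and onset at time $t$ while at risk.

Under this conditioning, the failure time is $t+G/\theta$ with $G$ standard exponential. While the subject is at risk after onset, $\xi=x+O(1)$ and $\rho\asymp\theta$. The total variation of $M$ after onset is at most $1+G$, and $\varphi\le Cx(1+G)$. Put $z=\theta/(rx)$. We claim that

$$
|L(t,x)|\le Cx\min(z^{3/4},z^{-1}). \tag{14}
$$

First let $z\le1$. Both designs satisfy $\varphi\ge c(1+|\psi|)$. If the failure is observed, then

$$
a=x+O(1),\qquad q=xG+O(1+G), \tag{15}
$$

so $\varphi\ge cx|1-G|/(1+G)$. The integral defining $L$ is then at most

$$
Cx(1+G)\{z(1+G)/|1-G|\}^{3/4}
$$

in absolute value, and this has mean $O(xz^{3/4})$.

If the subject is censored, put $G'=\theta(1-t)\le G$. Then $\psi=-xG'+O(1+G')$, so $\varphi\ge cxG'/(1+G')$. The integral is at most $Cxz(1+G)$ in absolute value. This proves (14) for $z\le1$.

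For $z>1$, use the fact that $\int_{(t,1]}\xi\,dM$ has conditional mean zero. We may replace $\rho/(\rho+r\varphi)$ by $-r\varphi/(\rho+r\varphi)$, whose size is at most $C(1+G)/z$. This completes the proof of (14).

Substitute $x=x_r+y$, so that $z=e^{\beta_0y}x_r/x$. Let $\gamma=1$ for the exponential dose and $\gamma=0$ for the lognormal dose. Then $(\log f)'(x)\to-\gamma$ as $x\to\infty$.

Given $\iota>0$, choose $x_0$ so large that $x/x_r$ and $e^{\gamma y}f(x)/f(x_r)$ lie between $e^{-\iota|y|}$ and $e^{\iota|y|}$ whenever $x,x_r\ge x_0$. By (14),

$$
\frac{|L(t,x)|f(x)}{\tau_r}\le Ce^{3\iota|y|-\gamma y}\min(e^{3\beta_0y/4},e^{-\beta_0y}).
$$

Since $3\beta_0/4>\gamma$, this is integrable in $y$ for small $\iota$.

*Step 3: the limit and its sign.* Fix $t\in(0,1)$, $y$ and $G$. As $r\to\infty$, the failure is eventually observed and its time tends to $t$. By (15), $\varphi/x\to c_1g_0(G)$ for a constant $c_1>0$. Here $g_0(G)=\sqrt{1+G^2}$ for design I and $g_0(G)=|1-G|$ for design II. Hence

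$$
\frac{L(t,x_r+y)}{x_r}\to E\{(1-G)\Phi(g_0(G))\},\qquad\Phi(v)=\frac{e^{\beta_0y}}{e^{\beta_0y}+c_1s(t)v}.
$$

The function $\Phi$ is strictly decreasing, and $E(1-G)=0$. For design I, the limit equals

$$
E\big[(1-G)\{\Phi(\sqrt{1+G^2})-\Phi(\sqrt2)\}\big]>0 .
$$

For design II, it equals

$$
e^{-1}\int_0^\infty v\,\{e^vI(v<1)-e^{-v}\}\,\{\Phi(v)-\Phi(1)\}\,dv>0,
$$

because the two factors in braces have the same sign. By dominated convergence, $b_r/\tau_r$ tends to a finite negative constant.

Part (a) now follows from Theorem 1. For part (b), Lemma 1 gives $U^*(\beta_0)=\{1+o_P(1)\}b_r$, and $r^c|b_r|\to\infty$ for every $c>0$. By Lemma 1(ii), with probability tending to one $U^*$ has no zero within $2r^{-c}$ of $\beta_0$. Since $\hat\beta_N-\beta_0=o_P(1/r)$, the claim follows for $c<1$, and hence for all $c>0$. ∎
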